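\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\no}{\varnothing}
\newcommand{\env}[1]{\langle #1\rangle}
\newcommand{\co}{{:}\,}

\begin{document}

\title{Royal couples and ruling sides:\\ group strategy-proof mechanisms for two-sided\\ matching problems with outside option}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study resolute mechanisms for the marriage model in which preferences are strict, everyone may remain single, and each side has at least two members. We prove, with no symmetry assumption, that every Pareto optimal and group strategy-proof mechanism is of exactly one of three kinds. Either a fixed woman and a fixed man choose before everybody else; or every man can be forced into a match by some woman, whatever the men report, as long as no other woman finds him acceptable; or the same holds with the sides exchanged. If the mechanism is also reallocation-proof, then in the last two cases one side owns the other and trades it along top trading cycles, and ownership can be shared only if there are exactly two owners. We also determine how much fairness Pareto optimality and group strategy-proofness allow. When the sides have equal size, a group of symmetries that exchanges them is attainable if and only if it is generated by one perfect matching. Anonymity is attainable if and only if some side has at most two members.
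\end{abstract}

\section{Introduction}

In this paper we ask how power can be distributed between the two sides of a matching market whose participants must be induced to tell the truth. We work in the marriage model of Gale and Shapley (1962) with outside option. There are a set $W$ of women and a set $M$ of men, and every individual strictly ranks the members of the other side together with the option of remaining single. All the mechanisms we consider are resolute, that is, they select one matching at each preference profile.

The question originates in the literature on fairness between the sides (Masarani and Gokturk, 1989; \"Ozkal-Sanver, 2004). Bubboloni, Gori and Meo (2024) measure the fairness of a mechanism by the group of permutations of names with which it commutes. They prove that full symmetry is incompatible with Pareto optimality. They also prove, in the model without outside option, that the smallest groups exchanging the sides are compatible with weak Pareto optimality, and they ask what happens in between. In their analysis preferences are known to the designer.

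When preferences are private, no stable mechanism is strategy-proof (Roth, 1982), and neither is any Pareto optimal and individually rational one (Alcalde and Barber\`a, 1994). Pareto optimality alone can be combined even with group strategy-proofness, and three constructions are known. One may ignore the men's reports and allocate the men as objects (Shapley and Scarf, 1974; P\'apai, 2000; Pycia and \"Unver, 2017; Bade, 2020). One may let one woman and one man, a \emph{royal couple}, choose first (Bade and Root, 2023). Finally, one may let two women choose first, a man named by both deciding between them (Kuwahara and Sugano, 2026). Each construction is very unequal, and one would like to know whether a more balanced one has been overlooked.

We say that the women \emph{rule} a mechanism if for every man there is a woman who obtains him whenever she ranks him first and no other woman finds him acceptable. This must hold whatever he and the other men report. Let each side have at least two members, and consider Pareto optimal and group strategy-proof mechanisms. Our main findings are the following.
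\begin{itemize}
\item[(A)] Every such mechanism has a royal couple, or is ruled by the women, or is ruled by the men, and the three cases exclude each other (Theorem \ref{main}).
\item[(B)] If the mechanism is ruled by the women and is reallocation-proof, then every man has one owner or two, and all trading cycles among owners are executed. If some man has two owners, no other woman owns anybody. All these ownership structures occur (Theorem \ref{own}).
\end{itemize}
It follows from (A) that, if some woman and some man are each guaranteed an option, even just that of remaining single, then they form a royal couple (Corollary \ref{rights}). The same analysis answers the question about intermediate levels of symmetry for the mechanisms in our class. Reallocation-proofness is not needed here.
\begin{itemize}
\item[(C)] If $|W|=|M|$, a group that exchanges the sides is attainable if and only if it is generated by one perfect matching (Theorem \ref{swap}).
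\item[(D)] Anonymity is attainable if and only if some side has at most two members (Theorem \ref{anon}).
\end{itemize}

The closest earlier result is due to Bade and Root (2023), from whom we take the notion of royal couple. In the model with sides of equal size and no outside option, they derive royal couples from the assumption that the mechanism and its continuations commute with a reflection of the market. They also remark that no more than two relabelings can be respected, a bound that (C) establishes in our model for groups that exchange the sides. Result (A) assumes no symmetry: a royal couple arises as soon as neither side rules. Result (B) is a two-sided counterpart of the ownership structure found by P\'apai (2000), and it shows that the device of Kuwahara and Sugano (2026) cannot be extended beyond two owners. Regarding (D), Sugano (2025) found by computer, for three women and three men, an impossibility that requires only individual strategy-proofness. For the roommates problem, Root and Ahn (2020) showed that Pareto optimality and group strategy-proofness leave only sequential dictatorships.

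The theorems on object allocation do not apply to our problem, because Pareto optimality for both sides does not force an exchange that one side opposes. We start instead from contests for a single individual while everybody else prefers to stay alone. These contests define \emph{claims}. We classify the possible patterns of claims using markets with four individuals, and we then follow each claim as further couples are formed. The outside option is essential to this method, and we make no assertion about mechanisms defined only in the model without it.

Section 2 sets up the model, Section 3 states the results, and Section 4 concludes. The proofs are in the appendices.

\section{Setup of the model}

\subsection{Preference profiles and matchings}

Let $W$ and $M$ be finite, nonempty and disjoint. The letters $w,j,k$ denote distinct women, the letters $a,b,c$ denote distinct men, and $m$ denotes a man. The \emph{options} of an individual $z$ are the members of the other side and $\no$, which stands for being single. A \emph{report} of $z$ is a linear order on these options, and a \emph{profile} consists of one report for each individual. An individual is \emph{acceptable} to $z$ if ranked above $\no$. A \emph{matching} is a set of disjoint couples, such as $\{wa,jb\}$, and $\mu(z)$ is the option that the matching $\mu$ assigns to $z$.

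\subsection{Matching mechanisms}

A \emph{mechanism} is a function $F$ from profiles to matchings.

\begin{definition}
A mechanism $F$ is
\begin{itemize}
\item \emph{Pareto optimal} if at no profile $p$ there is a matching that everybody finds at least as good as $F(p)$ and somebody finds better;
\item \emph{group strategy-proof} if at no profile a set of individuals, drawn from either or both sides, can change their reports so that all of them are at least as well off and one is better off;
\item \emph{reallocation-proof} if there are no profile $p$, two individuals on the same side, and new reports for them with the following properties: neither new report alone changes the outcome; together they change it and give each of the two a partner; exchanging those partners makes both at least as well off as in $F(p)$, and one better off.
\end{itemize}
\end{definition}

The last notion is adapted from P\'apai (2000). We say that $z$ has a \emph{right} to an option if $z$ obtains it at every profile at which $z$ ranks it first.

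\subsection{Symmetric matching mechanisms}

We follow Bubboloni, Gori and Meo (2024). Let $G$ be the group of permutations of $W\cup M$ that preserve each side. When $|W|=|M|$, let $G^*$ be the group of those that preserve or exchange the sides. Renaming individuals through $\varphi$ turns a profile $p$ into $p^\varphi$ and a matching $\mu$ into $\mu^\varphi$. Given a subgroup $U$, the mechanism $F$ is \emph{$U$-symmetric} if $F(p^\varphi)=F(p)^\varphi$ for all $p$ and all $\varphi\in U$. It is \emph{anonymous} if it is $G$-symmetric. A matching is \emph{perfect} if nobody is single. We identify it with the element of $G^*$ that sends everybody to his or her partner.

\section{Research problem and main results}

\subsection{The research problem}

\noindent{\bf Main Problem.} Determine who holds power in a Pareto optimal and group strategy-proof mechanism, and which symmetries between the two sides such a mechanism can have.

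\begin{definition}
A couple $wm$ is a \emph{royal couple} of $F$ if one of the following two rules is obeyed at all profiles.
\begin{itemize}
\item \emph{Matched by default.} If at least one of $w$ and $m$ ranks the other first, they are matched. Otherwise each obtains his or her first choice.
\item \emph{Unmatched by default.} If $w$ and $m$ rank each other first, they are matched. Otherwise each obtains his or her best option apart from the other.
\end{itemize}
The \emph{women rule} $F$ if for every man $a$ there is a woman who obtains $a$ at every profile at which she ranks $a$ first and no other woman finds $a$ acceptable. Rule by the men is defined symmetrically.
\end{definition}

\subsection{Structure results}

\begin{theorem}\label{main}
Let $|W|,|M|\ge2$ and let $F$ be Pareto optimal and group strategy-proof. Then exactly one of the following holds: $F$ has a royal couple; the women rule $F$; the men rule $F$.
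\end{theorem}

\begin{corollary}\label{rights}
Under the assumptions of Theorem \ref{main}, if a woman and a man each have a right to some option, then they form a royal couple and nobody else has any right.
\end{corollary}

Under reallocation-proofness, rule by the women takes the form of property.

\begin{theorem}\label{own}
Let $|W|,|M|\ge2$ and let $F$ be Pareto optimal, group strategy-proof, reallocation-proof and ruled by the women. Then there are nonempty sets $T(a)\subseteq W$, for $a\in M$, such that:
\begin{itemize}
\item[$(i)$] either every $T(a)$ is a singleton, or $\bigcup_{a\in M}T(a)$ has exactly two elements;
\item[$(ii)$] if $w\in T(a)$ ranks $a$ first, then $a$ is matched to $w$ or to a member of $T(a)$ whom he prefers to $w$;
\item[$(iii)$] if $r\ge2$, $w_1,\dots,w_r$ are distinct women, $a_1,\dots,a_r$ are distinct men, $w_i\in T(a_i)$ and $w_i$ ranks $a_{i+1}$ first for all $i$ modulo $r$, then every $w_i$ obtains $a_{i+1}$;
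\item[$(iv)$] if $w\in T(a)$ ranks $\no$ first, then she is single or matched to $a$.
\end{itemize}
Conversely, every family of nonempty sets satisfying $(i)$ arises from such a mechanism. Moreover, every couple is the royal couple, under either default, of a Pareto optimal, group strategy-proof and reallocation-proof mechanism.
\end{theorem}

Both theorems can be iterated. If $\sigma$ is a set of couples of $F(p)$, the other individuals are matched by a mechanism $F_\sigma$ that inherits the axioms of $F$ (Appendix \ref{A}). The theorems apply to $F_\sigma$ as long as two women and two men remain.

Reallocation-proofness cannot be dropped from Theorem \ref{own}, because of the brokers of Pycia and \"Unver (2017). Let $W=\{w,j,k\}$ and $M=\{a,c\}$, and ignore the men's reports. If $j$ ranks $a$ first and $k$ finds $c$ acceptable, select $\{ja,kc\}$. Otherwise run top trading cycles with priority $w,j,k$ at $a$ and priority $j,w,k$ at $c$. A direct check shows that this mechanism is Pareto optimal, group strategy-proof and ruled by the women, while no set $T(a)$ satisfies $(ii)$.

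\subsection{Possibility and impossibility results}

\begin{theorem}\label{swap}
Let $|W|=|M|\ge2$ and let $U$ be a subgroup of $G^*$ not contained in $G$. A Pareto optimal, group strategy-proof and $U$-symmetric mechanism exists if and only if $U$ is generated by one perfect matching.
\end{theorem}

In particular, the symmetry group of such a mechanism is never transitive on $W\cup M$, so the mechanism is never equitable in the sense of Bartholdi et al.\ (2021).

\begin{theorem}\label{anon}
A Pareto optimal, group strategy-proof and anonymous mechanism exists if and only if $\min\{|W|,|M|\}\le2$.
\end{theorem}

\section{Conclusions and future research}

In the marriage model with outside option and at least two individuals per side, Pareto optimality and group strategy-proofness leave one way to keep either side from ruling the other, namely to put a single couple above everybody else.

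Three problems remain. Our theorems describe each round of a mechanism, but we have not listed the conditions under which successive rounds fit together. We have not classified the brokerage arrangements that a ruling side may use when reallocation-proofness fails. Finally, the corresponding structure theorem for the model without outside option is open.

\appendix

\section{Preliminary results}\label{A}

In the appendices $F$ is Pareto optimal and group strategy-proof. The \emph{mirror image} of a statement is obtained by exchanging the sides, and we use every lemma in both forms.

The report $z\co[x,y]$ ranks $x$ first and $y$ second, and similarly for other lengths. If $\no$ is not listed, it comes next. Individuals who are not mentioned report $[\no]$. Given the reports of the others, the \emph{menu} of $z$ is the set of options that $z$ can obtain. Parts $(i)$ and $(ii)$ below are standard.

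\begin{lemma}\label{basic}
The following facts hold.
\begin{itemize}
\item[$(i)$] Every $z$ obtains the best option in the menu of $z$. Two reports of $z$ that give $z$ the same option give the same matching.
\item[$(ii)$] (Monotonicity.) Let $F(p)=\mu$. If, for all $z$, every option preferred to $\mu(z)$ at $q$ is also preferred to it at $p$, then $F(q)=\mu$.
\item[$(iii)$] Mutually unacceptable individuals are never matched, and mutually acceptable ones are never both single. If $x$ finds $z$ unacceptable and is in the menu of $z$, then $\no$ is in that menu too. Hence the position of such an $x$ below $\no$ in the report of $z$ is irrelevant.
\item[$(iv)$] Suppose that all members of a set $Y$ obtain their first choices at $p$. Suppose that $z\notin Y$ has a report that gives $z$ the option $x$ and deprives some member of $Y$ of the first choice. Then $x$ remains in the menu of $z$ when the members of $Y$ change their reports below their first choices.
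\end{itemize}
\end{lemma}

\begin{proof}
$(i)$ The first statement is strategy-proofness. If the two matchings differed, some $y$ would prefer one of them, and $\{z,y\}$ could manipulate at the other profile.

$(ii)$ Change one report at a time and apply $(i)$.

$(iii)$ The first statement follows from Pareto optimality. For the second, note that the report $[\no,x]$ cannot give $x$.

$(iv)$ Let $\mu=F(p)$ and let $z$ report $[x,\mu(z)]$, obtaining $x$. After the change by $Y$, the option $\mu(z)$ is still in the menu of $z$, with outcome $\mu$, by $(ii)$. If $x$ had left the menu, the change by $Y$ would restore $\mu$ and be a manipulation.
\end{proof}

We use $(i)$, $(ii)$ and the first and last sentences of $(iii)$ without comment. In particular, an individual who misses the first choice still misses it after changing the rest of the report.

An \emph{envy list} such as $\env{w\co a,\no;\ a\co w}$ attaches options to individuals. A matching $\mu$ \emph{resists} the list if it is the outcome at some profile at which each individual prefers the attached options to his or her assignment in $\mu$. By monotonicity, $\mu$ is then the outcome at every profile with no other envy.

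Let $\sigma$ be a set of couples and $J$ a set of individuals outside them. Let the members of $\sigma$ rank their partners first, the other individuals outside $J$ rank $\no$ first, and the members of $J$ rank all outsiders last. Then all outsiders obtain their first choices. Otherwise, giving them these choices and leaving their partners in $J$ single would be a Pareto improvement. We thus get a mechanism for the \emph{submarket} $J$, which by monotonicity does not depend on the unspecified parts of the reports. It inherits Pareto optimality, group strategy-proofness and, if $F$ has it, reallocation-proofness. A matching $\mu$ of $J$ resists a list in the submarket exactly when $\sigma\cup\mu$ resists it for $F$. We write $F_\sigma$ when $J$ consists of everybody outside $\sigma$. When no $\sigma$ is mentioned, it is empty.

\section{Claims}

\subsection{Contests for one individual}

We say that $z$ \emph{forces} $x$, written $z\to x$, if $\{zx\}$ resists $\env{x\co\no}$. We say that $z$ \emph{beats} $z'$ at $x$, written $z\rhd_x z'$, if $\{zx\}$ resists $\env{z'\co x;\ x\co z'}$. Let $O(S)$ be the menu of $x$ when the members of $S$ report $[x]$ and all the others report $[\no]$.

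\begin{lemma}\label{star}
If no member of $S$ forces $x$, then $O(S)=\{\no\}\cup S\cup\{z:x\to z\}$. Otherwise $O(S)$ consists of the members of $S$ not beaten at $x$ by a member of $S$. The relation $\rhd_x$ is a strict weak order. Whoever beats somebody at $x$ forces $x$, and whoever forces $x$ beats all those who do not.
\end{lemma}

\begin{proof}
The formula for empty $S$ is the definition of forcing. When $z$ joins $S$, monotonicity shows that, for each report of $x$, the outcome either becomes $\{zx\}$ or does not change. Suppose that the new menu contains some $u\ne z$. Then $u\in O(S)$, and the reports $[v,u]$ show that the new menu contains every $v\in O(S)$. Hence $O(S\cup\{z\})$ is $O(S)$, $O(S)\cup\{z\}$ or $\{z\}$. In the last case $z\to x$, since $x$ obtains $z$ when reporting $[\no]$.

By Pareto optimality $z\in O(\{z\})$. The first formula follows by adding the members of $S$ one at a time, starting from any of them. It also follows that $z\to x$ if and only if $O(\{z\})=\{z\}$, and that
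\[
z\rhd_x z'\iff z'\notin O(\{z,z'\})\iff O(\{z,z'\})=\{z\}.
\]
This gives asymmetry and the last sentence of the statement.

If some member of $S$ forces $x$, adding the other members after that one gives $O(S)\subseteq S$. Starting from a pair shows likewise that beaten members are excluded. If $x$ ranks $u\in S$ first and obtains $v\ne u$, then $v\rhd_x u$. So unbeaten members are included.

Finally, suppose that $z\rhd_x z'$ and that a third individual $u$ does not beat $z'$. Then $z'$ leaves the menu when $z$ joins $\{z',u\}$, so the menu becomes $\{z\}$ and $z\rhd_x u$. Thus $\rhd_x$ is a strict weak order.
\end{proof}

Let $T(x)$ be the set of those who force $x$ and are unbeaten at $x$. It is nonempty if somebody forces $x$, and its members beat all non-members. We say that $z$ \emph{claims} $x$ if $z\in T(x)$ and nobody other than $x$ forces $z$. Claims pass to submarkets with empty $\sigma$. A matching $\mu$ with $\mu(a)\ne w$ \emph{defies} the claim of $w$ on $a$ if either $\mu(a)\notin T(a)$ and $\mu$ resists $\env{w\co a}$, or $\mu(a)\in T(a)$ and $\mu$ resists $\env{w\co a;\ a\co w}$.

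\begin{lemma}\label{joint}
If $\{wb,ja\}$ resists $\env{w\co\no;\ a\co\no}$, then $j\rhd_a w$ or $b\rhd_w a$.
\end{lemma}

\begin{proof}
By Lemma \ref{basic}$(iii)$, $\mu=\{wb,ja\}$ resists $\env{w\co a,\no;\ a\co w,\no}$. Fix $w\co[a]$ and $a\co[w]$, so that $\mu$ is the outcome at $j\co[a]$, $b\co[w]$. Assume that $j$ does not beat $w$ at $a$. Then the report $b\co[\no]$ gives $\{wa\}$. By Lemma \ref{basic}$(iv)$, $b$ is still single at $j\co[a,b]$, $b\co[\no]$. Thus $\{wa\}$ resists $\env{j\co b}$, and so $\{wa,jb\}$ does not resist $\env{b\co\no}$.

Consequently $j$ does not obtain $b$ at $j\co[b,a]$, $b\co[w]$, where the outcome is therefore $\mu$. It is still $\mu$ when $b$ reports $[w,j]$. If now $j$ reports $[b]$, she is single, so $b$ is not. The outcome is $\{wb\}$, which shows that $b\rhd_w a$.
\end{proof}

\begin{lemma}\label{near}
Let $w$ claim $a$. Then:
\begin{itemize}
\item[$(i)$] $\{wb,ja\}$ does not resist $\env{w\co\no}$;
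\item[$(ii)$] no matching all of whose couples contain $w$ or $a$ defies the claim.
\end{itemize}
\end{lemma}

\begin{proof}
$(i)$ Otherwise, by Lemma \ref{basic}$(iii)$, this matching is the outcome at $w\co[a]$, $b\co[w]$, $j\co[a]$, $a\co[j]$. Let $a$ report $[\no,j]$. If he were single, the outcome would be $\{wb\}$ or empty, against $b\not\to w$ and $w\to a$. So $\{wb,ja\}$ resists $\env{w\co\no;\ a\co\no}$, and both conclusions of Lemma \ref{joint} contradict the claim.

$(ii)$ Lemma \ref{star} excludes the empty matching, $\{wb\}$ and $\{ja\}$. If $\{wb,ja\}$ defies the claim, it is the outcome at $w\co[a,b]$, $b\co[w]$, $j\co[a]$, with $a\co[w,j]$ if $j\in T(a)$ and $a\co[j]$ otherwise. When $w$ reports $[a]$ she is single by $(i)$. The outcome is then $\{ja\}$ and it defies the claim, which is impossible.
\end{proof}

\begin{lemma}\label{force}
Let $w$ claim $a$, and suppose that $k\notin T(a)$ or that $k$ claims $a$. Then, in $F_{\{kc\}}$, $w$ forces $a$ and no man other than $a$ forces $w$.
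\end{lemma}

\begin{proof}
If the first assertion fails, $\mu=\{kc\}$ is the outcome at $w\co[a]$, $k\co[c]$, $c\co[k]$, $a\co[\no,w,k]$. If the second fails, $\mu=\{kc,wb\}$ is the outcome for some $b$ when in addition $b\co[w]$. Change the reports in turn to $k\co[a,c]$, $c\co[w,k]$, $w\co[a,c]$ and, if $k\notin T(a)$, to $a\co[k]$. A step that altered the outcome would create the couple $ka$ or $wc$, and the new outcome would contradict Lemma \ref{near}$(ii)$. So the outcome remains $\mu$.

Let $\mu=\{kc\}$. If $k\notin T(a)$, then $\{ka,wc\}$ is a Pareto improvement. If $k$ claims $a$, then $\mu$ defies her claim, against Lemma \ref{near}$(ii)$. This proves the first assertion.

Let $\mu=\{kc,wb\}$. The report $w\co[c]$ preserves $\mu$. Now let $k$ report $[a]$, and suppose that she is single. Then $a$ is single too, which violates Pareto optimality if $k\notin T(a)$. If $k$ claims $a$, the outcome is $\{wc\}$ because $b\not\to w$. It resists $\env{k\co a}$, against the first assertion applied to her claim. Thus $k$ keeps $c$, and $\mu$ remains the outcome when $k$ and $a$ report $[\no]$. If finally $c$ reports $[w]$, he is single, so $w$ is not. The outcome is $\{wb\}$, against $b\not\to w$.
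\end{proof}

Lemmas \ref{near} and \ref{force} have the following consequence.
\begin{equation}\label{four}
\parbox{0.85\textwidth}{In a market with two women and two men, if all members of $T(a)$ claim $a$, then no matching defies their claims.}
\end{equation}

\subsection{The possible patterns of claims}

\begin{lemma}\label{trans}
If $j\to a$ and $a\rhd_w b$, then $j\rhd_b w$ and $\{wa\}$ resists $\env{b\co j}$.
\end{lemma}

\begin{proof}
Fix $w\co[b]$ and $a\co[w]$. At $j\co[a]$, $b\co[w]$, the assumptions exclude $\{wa\}$ and $\{wb\}$, so by Pareto optimality the outcome is $\{wb,ja\}$. This matching therefore resists $\env{a\co\no}$. If $j$ switches to $[\no]$, the outcome becomes $\{wa\}$. By Lemma \ref{basic}$(iv)$, $j$ remains single when $b$ reports $[w,j]$. Hence $\{wa\}$ resists $\env{b\co j}$.

At $j\co[b]$, $b\co[w,j]$, the outcome is not $\{wb\}$, so $j$ obtains $b$. Let $a$ switch to $[\no]$. If $j$ lost $b$, then by Lemma \ref{basic}$(iv)$ $a$ would remain single at $j\co[b,a]$, and $\{wb\}$ would resist $\env{j\co a}$. This is incompatible with $\{wb,ja\}$ resisting $\env{a\co\no}$. So the outcome is $\{jb\}$, and $j\rhd_b w$.
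\end{proof}

\begin{lemma}\label{exist}
Let $w\in T(a)$. Then:
\begin{itemize}
\item[$(i)$] if $a\in T(w)$, we cannot have both $b\to w$ and $j\to a$;
\item[$(ii)$] $w$ claims $a$, or some man claims $w$.
\end{itemize}
\end{lemma}

\begin{proof}
$(i)$ Assume both, and fix $j\co[a]$ and $b\co[w]$. At $w\co[a]$, $a\co[w]$, the outcome is not $\{wb\}$ or $\{ja\}$, and by Lemma \ref{joint} it is not $\{wb,ja\}$. So it is $\{wa\}$. When $a$ reports $[\no,w]$, he cannot keep $w$, because $b\to w$. He is thus single, and the outcome is $\{wb\}$, which resists $\env{j\co a;\ w\co\no}$. Symmetrically, $\{ja\}$ resists $\env{b\co w;\ a\co\no}$. Both would be the outcome at $w\co[\no]$, $a\co[\no]$.

$(ii)$ Suppose that a man other than $a$ forces $w$. If $a\in T(w)$, then $a$ claims $w$ by $(i)$. Otherwise take $b\in T(w)$, so that $b\rhd_w a$. By Lemma \ref{trans}, $j\to b$ would give $j\rhd_a w$. So $b$ claims $w$.
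\end{proof}

The next two proofs use cyclic profiles and truncations, as in Roth (1982) and Alcalde and Barber\`a (1994).

\begin{lemma}\label{mutual}
If $w$ and $a$ claim each other, then $w\rhd_b j$ and $a\rhd_j b$.
\end{lemma}

\begin{proof}
Work in the submarket $\{w,j,a,b\}$. By \eqref{four}, each of $w$ and $a$ has a right to the other. Fix any reports of $j$ and $b$ such that $w\co[b]$, $a\co[j]$ gives $\{wb,ja\}$. We show that $w$ and $a$ can then also bring about $\{ja\}$. Let $w$ report $[\no,b,a]$. With $[j,w]$, man $a$ obtains $j$, since otherwise he obtains $w$ and both gain by moving to $\{wb,ja\}$. So he obtains $j$ with $[j,\no,w]$ too, and then $w$ is single by Lemma \ref{basic}$(iii)$. Symmetrically, they can bring about $\{wb\}$.

This applies to $j\co[a,b]$, $b\co[w,j]$, by Pareto optimality. So $\{wb\}$ resists $\env{j\co b}$, and $j$ does not beat $w$ at $b$. It therefore also applies to $j\co[b,a]$, $b\co[w,j]$, where the only other candidate outcome is $\{jb\}$. So $\{ja\}$ resists $\env{j\co b;\ b\co j}$, that is, $a\rhd_j b$. The other assertion is the mirror image.
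\end{proof}

\begin{lemma}\label{free}
Suppose that nobody forces $b$. Then:
\begin{itemize}
\item[$(i)$] if $\{wb,ja\}$ resists $\env{b\co\no}$, then $a\rhd_j b$ and $a\to w$;
\item[$(ii)$] if nobody forces $w$, then $w\rhd_a j$ and $b\rhd_j a$.
\end{itemize}
\end{lemma}

\begin{proof}
$(i)$ The matching $\mu=\{wb,ja\}$ is the outcome at $w\co[b]$, $a\co[j]$, $j\co[a]$, $b\co[\no,j,w]$. It remains so at $j\co[b,a]$, because $j\not\to b$, and then at $b\co[j]$. Let $j$ report $[b]$. If she were single, the outcome would be $\{wb\}$, against $w\not\to b$. So $\mu$ resists $\env{j\co\no;\ b\co\no}$, and Lemma \ref{joint} gives $a\rhd_j b$.

Now let $j$ and $b$ report $[\no]$, and suppose that $a\not\to w$. Then $\mu$ is the outcome at $w\co[b]$, $a\co[w,j]$, and hence at $w\co[b,a]$, $a\co[w,j]$. When $a$ reports $[w]$ he is single, so $w$ is not. The outcome is $\{wb\}$, against $w\not\to b$.

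$(ii)$ At $w\co[b,a]$, $b\co[j,w]$, $j\co[a,b]$, $a\co[w,j]$, the outcome is $\{wb,ja\}$ or $\{wa,jb\}$. In the first case let $b$ report $[j]$. He is single by $(i)$, so the outcome is $\{ja\}$ and $j\rhd_a w$. In the second case let $w$ report $[b]$. She is single by the mirror image of $(i)$, so the outcome is $\{jb\}$ and $b\rhd_j a$. Thus $j\rhd_a w$ or $b\rhd_j a$. Symmetrically, $a\rhd_j b$ or $w\rhd_a j$.

If the conclusion fails, asymmetry gives $j\rhd_a w$ and $a\rhd_j b$. Lemma \ref{trans} then gives $w\not\to a$ and $b\not\to j$, since $b$ and $w$ are not forced. So $j$ and $a$ claim each other in the submarket $\{w,j,a,b\}$. Lemma \ref{mutual} yields $j\to b$, a contradiction.
\end{proof}

Call a couple $wm$ \emph{dominant} if $T(a)=\{w\}$ for all $a\ne m$, $T(j)=\{m\}$ for all $j\ne w$, and one of the following holds: nobody forces $w$ or $m$ (\emph{first kind}), or they claim each other (\emph{second kind}). In the first kind $w$ claims exactly the men other than $m$, and $m$ exactly the women other than $w$. In the second kind they claim only each other. In both kinds nobody else has a claim.

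\begin{proposition}\label{pattern}
Let $|W|,|M|\ge2$.
\begin{itemize}
\item[$(i)$] If some woman and some man have claims, then there is a dominant couple.
\item[$(ii)$] If no man has a claim, then every $T(a)$ is nonempty and all its members claim $a$.
\end{itemize}
\end{proposition}

\begin{proof}
$(i)$ If the two claims involve a common individual, then by the definition of claim they are mutual, and Lemma \ref{mutual} applies. Otherwise let $w$ claim $a$ and $b$ claim $j$. By Lemma \ref{free}$(ii)$ and symmetry, it suffices to show that $a\not\to w$.

Suppose that $a\to w$, so that $a\rhd_w b$. If $j\not\to a$, Lemma \ref{mutual} in the submarket $\{w,j,a,b\}$ gives $w\to b$, against the claim of $b$. So $j\to a$. By Lemma \ref{trans}, $j\to b$, and $b$ does not force $j$ in $F_{\{wa\}}$. By the mirror image of Lemma \ref{force}, the latter implies $a\in T(j)$. Since $j\to b$, the mirror image of this argument gives $j\in T(a)$. As $b\to j$ and $w\to a$, this contradicts Lemma \ref{exist}$(i)$.

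$(ii)$ The members of $T(a)$ claim $a$ by Lemma \ref{exist}$(ii)$. Suppose that nobody forces $b$. Every woman is forced, since otherwise Lemma \ref{free}$(ii)$ would give $b$ a claim. By the mirror image of Lemma \ref{exist}$(ii)$, some woman $w$ then claims some man $a$. Only $a$ can force $w$, so $T(w)=\{a\}$ and $a\rhd_w b$. Since $a$ has no claim, some $j\ne w$ forces $a$. Lemma \ref{trans} gives $j\to b$, a contradiction.
\end{proof}

We deduce that, in a market of any size,
\begin{equation}\label{all}
\text{if one member of $T(a)$ claims $a$, then all do.}
\end{equation}
This is trivial if $|M|=1$ or $|T(a)|=1$. Otherwise there is no dominant couple, so no man has a claim and part $(ii)$ applies. In particular, the assumption on $k$ in Lemma \ref{force} always holds.

\section{Persistence of claims}

\begin{lemma}\label{step}
Let $w$ claim $a$, and let $kc$ be a couple.
\begin{itemize}
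\item[$(i)$] If no matching $\{ja,kc\}$ defies the claim, then $w$ claims $a$ in $F_{\{kc\}}$, and $T(a)$ acquires no new member there.
\item[$(ii)$] If $\mu=\{ja,kc\}$ defies the claim, then $k\notin T(a)$, $j\rhd_a k$, $w\notin T(c)$, $\mu$ resists $\env{w\co c;\ c\co w}$, $\{wa,jc\}$ resists $\env{c\co\no}$, and $F$ is not reallocation-proof.
\end{itemize}
\end{lemma}

\begin{proof}
$(i)$ By Lemma \ref{star}, in $F_{\{kc\}}$ woman $w$ beats every woman outside the original $T(a)$ and is beaten by none inside it. Lemma \ref{force} gives the rest.

$(ii)$ Let $a$ rank $\no$ first, then those of $k,j$ who are outside $T(a)$, then $w$, then those of $k,j$ who are in $T(a)$. Within a group, $k$ precedes $j$. With this report, whenever $w$ prefers $a$ to her assignment, the outcome defies her claim. By Lemmas \ref{force} and \ref{star}, $\mu$ is the outcome at $w\co[a]$, $j\co[a]$, $k\co[c]$, $c\co[k]$.

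Change the reports in turn to $k\co[a,c]$, $c\co[w,k]$, $w\co[a,c]$. By Lemma \ref{near}$(ii)$ the outcome remains $\mu$, which thus resists $\env{w\co c;\ c\co w}$. If $k\in T(a)$, then $\mu$ defies the claim of $k$ on $a$, against Lemma \ref{near}$(ii)$. So $k\notin T(a)$, and $a$ prefers $k$ to $j$.

The report $w\co[c,a]$ preserves $\mu$. Let $c$ report $[w]$. If he were single, the outcome would be $\{wa\}$ and would resist $\env{w\co c;\ c\co w;\ a\co\no}$, against Lemma \ref{star}. So the outcome is still $\mu$, and it remains so at $c\co[\no,w,j,k]$.

In particular, $\mu$ is the outcome at $w\co[\no]$, $j\co[a]$, $k\co[a,c]$, $a\co[k]$, $c\co[\no]$. When $k$ reports $[a]$ there, she is single, so the outcome is $\{ja\}$. Hence $j\rhd_a k$.

From now on $a$ uses his initial report and $c$ reports $[\no,w,j,k]$. Consider
\[
w\co[a],\qquad j\co[c,a],\qquad k\co[a,c].
\]
Woman $j$ can obtain $a$, with outcome $\mu$, but $\{jc,ka\}$ Pareto dominates $\mu$. So she obtains $c$. By Lemma \ref{force} the outcome is not $\{jc\}$. Suppose that it is $\{jc,ka\}$. It remains so at $k\co[a]$, then at $j\co[a,c]$, because $\{ja\}$ would defy the claim, and then at $k\co[a,c]$. But the last profile has outcome $\mu$. Therefore the outcome at the displayed profile is $\nu=\{wa,jc\}$, which resists $\env{c\co\no}$.

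The outcome at $w\co[a]$, $j\co[c]$, $k\co[a]$ is also $\nu$. The report $k\co[c]$ alone does not change it, by monotonicity. Neither does $j\co[a,c]$ alone, because $\{ja\}$ would defy the claim. Together they produce $\mu$, and an exchange of partners gives $c$ to $j$ and $a$ to $k$. So $F$ is not reallocation-proof.

Finally, let $w$ report $[c,a]$ at the displayed profile. She is not single, so the outcome is not $\mu$. Hence $j$ obtains $c$ and the outcome is $\nu$. It remains $\nu$ at $j\co[c]$, $k\co[\no]$. When $w$ then reports $[c]$, she is single, and the outcome is $\{jc\}$ or empty. Thus $j\rhd_c w$ or $w\not\to c$, and $w\notin T(c)$.
\end{proof}

\begin{lemma}\label{trade}
If $w$ claims $a$ and $j$ claims $b$, then $\{wa,jb\}$ does not resist $\env{w\co b;\ j\co a}$.
\end{lemma}

\begin{proof}
Suppose that it does. Work in the submarket $\{w,j,a,b\}$, put $\mu=\{wa,jb\}$ and $\nu=\{wb,ja\}$, and fix $w\co[b,a]$ and $j\co[a,b]$. By \eqref{four} and \eqref{all}, the outcome is $\mu$ or $\nu$ as long as $a$ prefers $w$ to $j$ and $b$ prefers $j$ to $w$. It is $\mu$ at $a\co[w]$, $b\co[j]$, and hence at $a\co[\no,w,j]$, $b\co[\no,j,w]$.

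We show that one man can choose between $\mu$ and $\nu$ while the other ranks $\no$ first. If $j\in T(a)$, consider $w\co[b]$, $b\co[w]$, $a\co[\no,w,j]$. Man $a$ is not matched to $w$, and by \eqref{four} he is not single. So the outcome is $\nu$, and it remains $\nu$ at $w\co[b,a]$. Thus $b$ can choose. The case $w\in T(b)$ is symmetric. In the remaining case the outcome is $\mu$ or $\nu$ for all reports of the men. By Pareto optimality it is $\nu$ at $a\co[\no,j,w]$, $b\co[\no,w,j]$, so one of the two switches leading there changes it.

Say that $a$ can choose while $b$ ranks $\no$ first. By Lemma \ref{basic}$(iv)$, $a$ can still obtain $w$ at $w\co[b]$, $j\co[a]$. The outcome is then $\{wa\}$, which resists $\env{w\co\no;\ j\co a}$. By Lemma \ref{star}, $a\to w$ and $j\not\to a$. So $w$ and $a$ claim each other, and Lemma \ref{mutual} gives $w\rhd_b j$, against the claim of $j$.
\end{proof}

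\begin{lemma}\label{share}
If $w$ and $j$ claim $a$, and $k$ claims $b$, then $k\notin T(a)$ and $F$ is not reallocation-proof. Moreover, if $|M|\ge2$, no man is claimed by three women.
\end{lemma}

\begin{proof}
At $w\co[b,a]$, $j\co[a]$, $k\co[a,b]$, $a\co[w,j,k]$, $b\co[k,w]$, Pareto optimality leaves at most four outcomes.
\begin{itemize}
\item $\{wa,kb\}$ is excluded by Lemma \ref{trade}.
\item $\{ka,wb\}$ defies the claim of $j$. As $w\in T(a)$, Lemma \ref{step}$(ii)$ excludes it.
\item $\{ja,kb\}$ defies the claim of $w$, and Lemma \ref{step}$(ii)$ gives both conclusions.
\item $\{wb,ja\}$ defies the claim of $k$ on $b$. By Lemma \ref{step}$(ii)$, $F$ is not reallocation-proof and this matching resists $\env{k\co a;\ a\co k}$. If $k\in T(a)$, it thus defies her claim on $a$. As $w\in T(a)$, Lemma \ref{step}$(ii)$ excludes this.
\end{itemize}
If three women claim $a$, take the submarket formed by them, $a$ and another man $b$. It has no dominant couple, so by Proposition \ref{pattern} one of the three claims $b$. This contradicts the first part.
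\end{proof}

\section{Proofs of the results of Section 3}

\begin{proof}[Proof of Theorem \ref{main}]
By Proposition \ref{pattern}, there is a dominant couple, or no man has a claim, or no woman has a claim.

\medskip\noindent\emph{Step 1. The members of a dominant couple $wm$ have a right to those they claim.}
Let $w$ claim $a$. The situation of Lemma \ref{step}$(ii)$ cannot occur. Indeed, $w\notin T(c)$ requires that $c=m$ and that the couple is of the first kind. Then Lemma \ref{free}$(i)$, applied to $\{wa,jc\}$, gives $a\rhd_w c$, although nobody forces $w$. So the claim passes to $F_{\{kc\}}$, and the same holds for the claims of $m$. In particular, if $kc$ avoids $w$ and $m$, and two women and two men remain, then $wm$ is dominant in $F_{\{kc\}}$ and of the same kind, by Proposition \ref{pattern}$(i)$.

Suppose that $w$ ranks $a$ first and does not obtain him. Remove one by one the couples of the outcome that contain neither $w$ nor $a$. If one of them contains $m$, remove it last. The claim survives each removal, with $T(a)=\{w\}$. What is left of the outcome contradicts Lemma \ref{near}$(ii)$.

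\medskip\noindent\emph{Step 2. A dominant couple of the first kind is royal and unmatched by default.}
Suppose that a matching containing a couple $wb$ resists $\env{w\co\no}$. By removing couples that avoid $w$ and $m$, we may assume that it has at most two couples. It is not $\{wb\}$, since nobody forces $w$. If it is $\{wb,jc\}$, the mirror image of Lemma \ref{free}$(i)$ gives $j\rhd_c w$, which is impossible. Together with Step 1, this shows that $w$ has a right to every option except $m$. Likewise $m$ has a right to every option except $w$.

If they ranked each other first without being matched, then after the changes to $w\co[m]$ and $m\co[w]$ both would be single. This violates Pareto optimality, and the rule follows.

\medskip\noindent\emph{Step 3. A dominant couple of the second kind is royal and matched by default.}
By Step 1 each has a right to the other. In the submarket without $m$, woman $w$ claims every man $c$, with $T(c)=\{w\}$. By Lemma \ref{step} this remains true after any couples avoiding $w$ are removed. Lemma \ref{near}$(ii)$ then shows that
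\begin{equation}\label{alone}
\text{no matching in which $m$ is single resists $\env{w\co x}$ for a man $x\ne m$.}
\end{equation}

Let $x\ne m$ and $y\ne w$ be options of $w$ and $m$. We show that, whatever the others report, $w$ and $m$ are not matched together at $w\co[x,m]$, $m\co[y,w]$. Suppose that they are. If $x=y=\no$, this violates Pareto optimality. If $y=\no$ and $x$ is a man, let $w$ report $[x]$. By Lemma \ref{basic}$(iii)$ both are then single, against \eqref{alone}. The case in which only $x$ is $\no$ is symmetric.

In the remaining case let $m$ report $[y,\no,w]$. He does not obtain $y$, and by the previous case he does not obtain $w$. So he is single and $w$ obtains $x$. By monotonicity the same holds at $w\co[x,\no,m]$, $m\co[y,\no,w]$. By symmetry, however, $m$ obtains $y$ at that profile, a contradiction.

Thus $w$ obtains $x$ and $m$ obtains $y$. By monotonicity they do so whenever they rank $x$ and $y$ first.

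\medskip\noindent\emph{Step 4. If no man has a claim, the women rule.}
Given $a$, let $w$ claim $a$, as Proposition \ref{pattern}$(ii)$ allows. Let $\sigma$ be any set of couples avoiding $w$ and $a$. Take the submarket formed by all the men, $w$, and the women of $\sigma$. Remove the couples of $\sigma$ one at a time. At each stage choose a couple $kc$ such that, in the current market, no woman other than $w$ beats $k$ at $a$. This is possible because $\rhd_a$ is a strict weak order. The conclusion $j\rhd_a k$ of Lemma \ref{step}$(ii)$ is then false, so the claim survives each removal. Hence, in $F_\sigma$, $w$ forces $a$ and no other man forces $w$.

Suppose now that $w$ ranks $a$ first, no other woman finds him acceptable, and $w$ does not obtain him. We may assume that she reports $[a]$. Let $\sigma$ consist of the couples of the outcome that avoid $w$ and $a$. The rest of the outcome is empty, $\{wb\}$, $\{ja\}$ or $\{wb,ja\}$, where $j$ prefers $\no$ to $a$. Lemma \ref{star} in $F_\sigma$ excludes the first three. The last would be the outcome of $F_\sigma$ at $w\co[a]$, $b\co[w]$, $j\co[\no]$, $a\co[j]$. By Lemma \ref{basic}$(iii)$, $a$ is single when he switches to $[\no]$. The outcome is then $\{wb\}$ or empty, again a contradiction.

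\medskip\noindent\emph{Step 5. The three cases exclude each other.}
If $wm$ is royal and unmatched by default, $m$ can always remain single. If it is matched by default, $m$ can obtain any woman who ranks another man first while the other women report $[\no]$. So the women do not rule, and by symmetry neither do the men.

Finally, suppose that no woman has a claim and that the women rule. The woman $w$ associated with a man $a$ forces $a$ and is forced by no other man. By the mirror image of Proposition \ref{pattern}$(ii)$, $a$ claims $w$. So no other woman forces $a$, and $w$ claims $a$, a contradiction. Symmetrically, the men do not rule if no man has a claim.
\end{proof}

The proof shows that the women rule if and only if no man has a claim.

\begin{proof}[Proof of Corollary \ref{rights}]
Suppose that the women rule, and let $w$ be the woman associated with $a$. The only right that $a$ could have is to $w$. In that case he would be the only man forcing $w$, and no other woman would force him. He would thus claim $w$, which is impossible. So a ruled side has no rights, and by Theorem \ref{main} there is a royal couple. Every other individual can be taken, and can be refused, by the royal of the opposite side, and hence has no right.
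\end{proof}

In the constructions below we use the following known fact. A mechanism is group strategy-proof if it is strategy-proof and \emph{non-bossy}, the latter meaning that nobody can change the matching without changing his or her own assignment (P\'apai, 2000, Lemma 1; for our model, Kuwahara and Sugano, 2026, Lemma 2). In a \emph{serial dictatorship} of one side, its remaining members take their best remaining options in a fixed order.

\begin{proof}[Proof of Theorem \ref{own}]
No man has a claim, so each $T(a)$ is nonempty and all its members claim $a$. Lemma \ref{share} gives $(i)$. Let $w\in T(a)$ and let $\sigma$ avoid $w$ and $a$. By reallocation-proofness, Lemma \ref{step} and induction, $w$ claims $a$ in $F_\sigma$, and $T(a)$ acquires no new member there. Take for $\sigma$ all the couples of an outcome that avoid $w$ and $a$. Then Lemma \ref{near}$(ii)$ gives $(ii)$, while the definition of claim and Lemma \ref{near}$(i)$ give $(iv)$.

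For $(iii)$, monotonicity allows us to assume that $w_i$ reports $[a_{i+1},a_i]$ and that $a_i$ ranks $w_i$ first and $w_{i-1}$ last. By $(ii)$, each $w_i$ obtains $a_{i+1}$ or $a_i$, so either all of them trade or none does. Suppose that none does. If $r=2$, this contradicts Lemma \ref{trade} after the other couples are removed.

If $r\ge3$, all the sets $T(a)$ are singletons by $(i)$, so all or none trade whatever the men report. Let the men $a_i$ switch one at a time to ranking $w_{i-1}$ first. At the end all trade, by Pareto optimality. So at some stage a man, say $a_1$, decides whether the trade takes place. By Lemma \ref{basic}$(iv)$ he can still obtain $w_1$ when she reports $[a_2,a_r,a_1]$, and then $w_r$ obtains $a_r$. This outcome resists $\env{w_1\co a_r;\ w_r\co a_1}$, which again contradicts Lemma \ref{trade} after the other couples are removed.

For the converse we use the theorem of P\'apai (2000) that hierarchical exchange rules are group strategy-proof, Pareto optimal and reallocation-proof. These rules include top trading cycles with fixed priorities. The option $\no$ is represented by a private object that each woman owns and that the other women rank last. Pareto optimality for the women implies Pareto optimality, since any other matching changes some woman's assignment.

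If all the sets $T(a)$ are singletons, ignore the men's reports and run top trading cycles with the member of $T(a)$ having top priority at $a$. Otherwise let their union be $\{w,j\}$, and use a round like that of Kuwahara and Sugano (2026). Both women obtain their first choices, unless these are the same man $a$. In that case $a$ is matched to his favorite member of $T(a)$, and the other woman takes her second choice. A serial dictatorship of the other women follows. For fixed reports of the men this is top trading cycles, with $w$ and $j$ holding the two highest priorities everywhere. For fixed reports of the women at most one man matters, and he chooses his own partner out of two. So the three axioms hold. In both constructions the women rule and $(ii)$--$(iv)$ are immediate.

Finally, follow either royal rule by a serial dictatorship of the women. This mechanism is strategy-proof and non-bossy. It is Pareto optimal, because one royal obtains the first choice and every subsequent chooser obtains the best option left. Of any two individuals on the same side, one has an assignment that does not depend on the other's report. By non-bossiness, two reports that are separately ineffective are then jointly ineffective, which gives reallocation-proofness.
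\end{proof}

\begin{proof}[Proof of Theorem \ref{swap}]
Let $F$ be $U$-symmetric. The elements of $U$ carry claims to claims. By Proposition \ref{pattern}$(ii)$ somebody has a claim, so there are claims on both sides and there is a dominant couple $wm$. As only $w$ and $m$ have claims, $U$ preserves $\{w,m\}$. Hence $F_{\{wm\}}$ is symmetric under the restriction of $U$, which still exchanges the sides. By induction, $U$ preserves every couple of some perfect matching $\varphi$. So the only element of $U\cap G$ is the identity, and the only other element of $U$ is $\varphi$.

Conversely, given $\varphi$, we adapt Example 2 of Bade and Root (2023). Order the couples of $\varphi$. As long as the set $h$ of assignments made so far is invariant under $\varphi$, the first remaining couple of $\varphi$ acts in the remaining market as a royal couple, unmatched by default. As soon as $h\ne h^\varphi$, finish with a serial dictatorship in the order of the couples. For each pair $\{h,h^\varphi\}$, one element is designated in advance to be followed by the women, and the other by the men. This mechanism commutes with $\varphi$. It is strategy-proof, non-bossy and Pareto optimal for the same reasons as in the previous proof.
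\end{proof}

\begin{proof}[Proof of Theorem \ref{anon}]
Let $|W|,|M|\ge3$ and let $F$ be anonymous. There is no dominant couple, since it would be preserved by $G$. By Proposition \ref{pattern} we may assume, up to exchanging the sides, that some woman claims a man $a$. By anonymity all the women claim $a$, against Lemma \ref{share}.

Conversely, suppose without loss of generality that $|W|\le2$. If $|W|=1$, give the woman her first choice. If $|W|=2$, the mechanism constructed in the proof of Theorem \ref{own}, with $T(a)=W$ for all $a$, is anonymous.
\end{proof}

\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{2mm}

Alcalde, J., Barber\`a, S., 1994. Top dominance and the possibility of strategy-proof stable solutions to matching problems. Economic Theory 4, 417--435.

Bade, S., 2020. Random serial dictatorship: the one and only. Mathematics of Operations Research 45, 353--368.

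Bade, S., Root, J., 2023. Royal processions: incentives, efficiency and fairness in two-sided matching. arXiv:2301.13037.

Bartholdi, L., Hann-Caruthers, W., Josyula, M., Tamuz, O., Yariv, L., 2021. Equitable voting rules. Econometrica 89, 563--589.

Bubboloni, D., Gori, M., Meo, C., 2024. Resolute and symmetric mechanisms for two-sided matching problems. arXiv:2404.01404.

Gale, D., Shapley, L.S., 1962. College admissions and the stability of marriage. The American Mathematical Monthly 69, 9--15.

Kuwahara, K., Sugano, T., 2026. The limits of stability under group strategy-proofness. arXiv:2612.04968.

Masarani, F., Gokturk, S.S., 1989. On the existence of fair matching algorithms. Theory and Decision 26, 305--322.

\"Ozkal-Sanver, \.I., 2004. A note on gender fairness in matching problems. Mathematical Social Sciences 47, 211--217.

P\'apai, S., 2000. Strategyproof assignment by hierarchical exchange. Econometrica 68, 1403--1433.

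Pycia, M., \"Unver, M.U., 2017. Incentive compatible allocation and exchange of discrete resources. Theoretical Economics 12, 287--329.

Root, J., Ahn, D.S., 2020. Incentives and efficiency in constrained allocation mechanisms. arXiv:2006.06776.

Roth, A.E., 1982. The economics of matching: stability and incentives. Mathematics of Operations Research 7, 617--628.

Shapley, L.S., Scarf, H., 1974. On cores and indivisibility. Journal of Mathematical Economics 1, 23--37.

Sugano, T., 2025. Minimizing instability in strategy-proof matching mechanism using a linear programming approach. arXiv:2502.12431.

\endgroup

\end{document}
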